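# Bootstrap refinements of every order for arbitrary statistics of least squares and refitted Adaptive LASSO estimators in low leverage designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Lahiri [*Ann. Statist.* **41** (2013) 1232–1259] used Edgeworth expansions to prove that the bootstrap is second order correct for a fixed number of linear functions of the Adaptive LASSO estimator. We obtain refinements of every order for an arbitrary measurable function of the whole coefficient vector, in dimensions where the normal approximation can fail completely. The design is fixed, with $q$ regressors and leverages at most $n^{-\delta}$, which allows $q$ of order $n^{1-\delta}$. The errors are i.i.d., with sufficiently many moments and a density component bounded below on some interval.

For each $k$ we construct a cumulant matching bootstrap whose critical value is a randomized choice between two nearby order statistics of $B$ resamples. Its coverage error, simulation error included, is $O((B^2q/n)^{k/2})$, uniformly over all statistics of the centered least squares estimator. The critical value is consistent in level when $B\to\infty$, and $O(B^k\log^2 n)$ simulated samples suffice. The same bound holds for the refitted Adaptive LASSO with $p>n$, up to the probability of selecting a wrong model. When leverages of order $1/\log n$ are allowed, no critical value based on the residuals is even consistent for all such statistics and error laws.

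## 1. Introduction

Suppose that
$$
y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}
$$
with nonrandom $x_i\in\mathbb R^p$ and i.i.d. errors from an unknown law $F$ of mean zero. Given an initial estimator $\tilde\beta$, the Adaptive LASSO (ALASSO) of Zou (2006) minimizes
$$
\sum_{i=1}^n (y_i-x_i'u)^2+\lambda_n\sum_{j=1}^p |u_j|\,|\tilde\beta_j|^{-\gamma}. \tag{1.2}
$$
Chatterjee and Lahiri (2013) found that the oracle normal law can approximate its distribution poorly, and that the residual bootstrap does much better. The bootstrap error is $o_p(n^{-1/2})$ after studentization, and $O_p(n^{-1})$ after a bias correction that amounts to refitting the selected variables by least squares. They allow $p$ to grow. The inference, however, concerns a fixed number of linear functions of $\beta$, because the proofs use Edgeworth expansions in a fixed dimension.

Simultaneous inference asks for more. Let $\breve\beta$ be the least squares estimator in a correct model with $q$ regressors, and put $T_n=\sqrt n(\breve\beta-\beta)$. A confidence region of a prescribed shape has the form
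$$
\{b:\ g(\sqrt n(\breve\beta-b))\le \hat c\}. \tag{1.3}
$$
Here $g$ might be a quadratic form, a maximum over coordinates, or a maximum over all submodels. The classical argument meets two obstacles. The function $g$ need not be smooth. Moreover, for $q\gg\sqrt n$ the law of $T_n$ can be asymptotically singular with respect to the oracle law (Remark 1).

We show that higher order refinements survive both obstacles. Assume that the leverages are at most $n^{-\delta}$, and that $F$ has enough moments and a density component bounded below on an interval. For a nominal coverage $\alpha$ and any $k\ge1$, Theorem 4.1 gives a bootstrap critical value $\hat c$ with
$$
\sup_g\big|\mathbf P(g(T_n)\le\hat c)-\alpha\big|\le C\,(B^2q/n)^{k/2}. \tag{1.4}
$$
The supremum is over **all Borel functions**, with $\hat c$ computed for each $g$ and ties broken at random. The value $\hat c$ is one of two order statistics of $B$ resamples, whose ranks differ by about $2\sqrt B$. As $B\to\infty$, it estimates the true $\alpha$-quantile consistently on the probability scale. With $B$ of order $\log n$, any prescribed power of $1/n$ can be reached in (1.4), using a number of simulated samples polynomial in $\log n$. Theorem 4.3 shows that $n^{-\delta}$ cannot be replaced by a bound of order $1/\log n$. Theorem 5.1 carries (1.4) over to the refitted ALASSO with $p>n$, at the cost of the probability of a selection error.

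The proof rests on three observations.

1. With low leverage, the relevant expectations depend on $F$ only through finitely many cumulants, up to an error $O(n^{-k})$.
2. These expectations are close to smooth functions of the cumulants, however rough $g$ may be. For fixed $B$, each derivative costs a factor $\sqrt q$, whereas the cumulants can be estimated to within $n^{-1/2}$.
3. Quantiles need not inherit this smoothness. We therefore calibrate the probability of choosing one order statistic rather than the other. Coverage is linear in that probability, so the corrections form a Neumann series, which can be simulated without bias.

Section 2 states the conditions and Section 3 describes the bootstrap. Its accuracy is the subject of Section 4 for least squares and of Section 5 for $p>n$. Proofs are in Section 6.

Second order results for other penalties and resampling schemes are due to Das, Gregory and Lahiri (2019) and Das, Chatterjee and Lahiri (2019), again for finitely many linear functions. For the whole least squares vector, Bickel and Freedman (1983) proved consistency of the residual bootstrap when $q^2/n\to0$. Mammen (1993) reached larger dimensions for contrasts and $F$-statistics, and El Karoui and Purdom (2018) described failures when $q$ is proportional to $n$. In generalized linear models, Choudhury and Das (2026) obtain first order validity over convex sets in dimension $o(n^{2/5})$ and over balls in dimension $o(n^{1/2})$.

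The higher order results in growing dimension that we know of concern particular shapes: balls and half-spaces [Zhilova (2022)], maxima [Koike (2024)] and order statistics of the coordinates [Song and Feng (2026)]. Permutation methods can be exact, but they use specially built statistics [Lei and Bickel (2021)] or a critical value that changes with the hypothesized $b$.

Several ideas below are borrowed. Bootstrap iteration goes back to Beran (1987) and Hall and Martin (1988), and Hall (1986) studied coverage with finite $B$. Bootstrap chains and pathwise smooth parametrizations are used by Koltchinskii (2022) to reduce the bias of smooth functionals. Zhilova (2022) compares sums through moment matched laws with a normal convolution factor. Splitting off a smooth component of the error law is standard; see Bally and Caramellino (2016). Chang and Hall (2015) showed that a single inner resample improves the order of bias but not of coverage. Our calibration avoids that limitation because it turns coverage correction into a linear problem.

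## 2. Preliminaries and the regularity conditions

### 2.1. Theoretical set up

Until Section 5 the model is $y=X\beta+\varepsilon$, where $X$ is an $n\times q$ matrix of rank $q\ge1$. Write
$$
H=X(X'X)^{-1}X',\qquad M=I_n-H,\qquad h=\max_i H_{ii}.
$$
Then $T_n=\sqrt n(X'X)^{-1}X'\varepsilon$, and the residual vector is $e=M\varepsilon$. Neither depends on $\beta$.

A *statistic* is $Y=g(T_n)$, where $g:\mathbb R^q\to\mathbb R$ is Borel and may depend on $n$ and $X$. To break ties, we attach an independent uniform variable to each real or simulated value of $Y$ and order the pairs lexicographically. This is suppressed in the notation. Let $\Psi_F(c)=\mathbf P_F(Y\le c)$, so that $\Psi_F(Y)$ is uniform on $[0,1]$.

For even $d$, let $\theta_d(G)=(\kappa_2,\dots,\kappa_d)$ be the cumulants of a mean zero law $G$. Any $\theta\in\mathbb R^{d-1}$ determines formal moments $m_0=1,m_1=0,m_2,\dots,m_d$ and a Hankel matrix $\mathsf H(\theta)=(m_{i+j})_{0\le i,j\le d/2}$. Let $\mathcal O_d$ be the open set on which $\mathsf H(\theta)$ is positive definite. Let $\theta^{(\tau)}$ denote $\theta$ with $\kappa_2$ replaced by $\kappa_2-\tau^2$.

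We use the following form of Gauss quadrature [Golub and Welsch (1969), Lindsay (1989)].

**(GQ)** Suppose $m_0=1$ and $\mathsf H=(m_{i+j})_{0\le i,j\le l}$ is positive definite. For any real $m_{2l+1}$, some law with exactly $l+1$ atoms has moments $m_0,\dots,m_{2l+1}$. Its atoms are the eigenvalues of $\mathsf H^{-1}(m_{i+j+1})_{0\le i,j\le l}$.

### 2.2. Conditions

For $K\ge1$ and $r\ge2$, let $\mathcal F(K,r)$ consist of the mean zero laws $F$ that satisfy $\int|x|^r\,dF\le K$ and dominate $K^{-1}$ times Lebesgue measure on some interval of length $K^{-1}$.

**(C.1)** $h\le n^{-\delta}$ for some $\delta\in(0,1]$.

**(C.2)** $F\in\mathcal F(K,r)$, with $r$ specified in the theorems.

Since $q=\operatorname{tr}H\le nh$, condition (C.1) implies $q\le n^{1-\delta}$. It says nothing more when the leverages are equal, and it places no restriction on the conditioning of $X'X$.

Condition (C.2) is stronger than Cramér's condition. It holds for some $K$ whenever $F$ has mean zero, $r$ moments, and an absolutely continuous part whose density is positive and continuous at one point. Skewness, atoms and bounded support are allowed.

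The interval in (C.2) lies in a bounded set determined by $K$. Hence $\int P^2dF$ is bounded below, uniformly over $F$ and over polynomials $P$ of degree at most $d/2$ with unit coefficient vector. It follows that for $r\ge d$,
$$
\text{the closure of }\theta_d(\mathcal F(K,r))\text{ is a compact subset of }\mathcal O_d. \tag{2.1}
$$

## 3. The bootstrap scheme

### 3.1. The fitted error law

The $j$th cumulant of $e_i$ is $\kappa_j a_{ij}$, where $a_{ij}=\sum_l M_{il}^j$. Put $\hat\mu_j=n^{-1}\sum_i e_i^j$. Its expectation is a known polynomial in the cumulants:
$$
\mu_j(\theta)=\Big(n^{-1}\sum_i a_{ij}\Big)\kappa_j+\text{a polynomial in }\kappa_2,\dots,\kappa_{j-2}. \tag{3.1}
$$
Define $\hat\theta_d$ by solving the triangular system $\mu_j(\theta)=\hat\mu_j$, $2\le j\le d$. Corrections of this kind appear in Anscombe (1961) and McCullagh and Pregibon (1987). For $d'<d$, the vector $\hat\theta_{d'}$ is an initial segment of $\hat\theta_d$.

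Fix an even integer $m$. For $\theta\in\mathcal O_m$, let $\tau$ be the largest of $1,\frac12,\frac14,\dots$ for which
$$
\lambda_{\min}\mathsf H(\theta^{(\tau)})\ge\tfrac12\lambda_{\min}\mathsf H(\theta).
$$
Take the law given by (GQ) with cumulants $\theta^{(\tau)}$ and $(m+1)$th moment zero, and convolve it with $N(0,\tau^2)$. The result $G_\theta$ has mean zero and cumulants $\theta$.

On a compact subset of $\mathcal O_m$, the number $\tau$ is bounded below and the atoms are bounded. So, for each $r$, the corresponding laws $G_\theta$ lie in a common class $\mathcal F(K',r)$.

The *fitted law* is $G_{\hat\theta_m}$. If $\hat\theta_m$ is undefined or lies outside $\mathcal O_m$, we use $N(0,1)$.

### 3.2. The calibrated critical value

Fix $\alpha\in(0,1)$ and an integer $B\ge2$. Put
$$
\ell_\pm=\lfloor(B+1)\alpha\rfloor\pm\lceil\sqrt B\rceil,\qquad
\Delta=\frac{\ell_+-\ell_-}{B+1},\qquad
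w_0=\frac{(B+1)\alpha-\ell_-}{\ell_+-\ell_-}.
$$
We assume throughout that $1\le\ell_-$ and $\ell_+\le B$. Note that $\Delta\ge B^{-1/2}$ and $w_0\in[\frac12,\frac34]$.

A *trial under $G$* consists of the following steps.

1. Draw $n$ independent errors from $G$. Compute the statistic $Y$, the residuals and the fitted law $\hat G$.
2. Draw $B$ independent samples of $n$ errors from $\hat G$, and compute their statistics $Y_1^*,\dots,Y_B^*$.
3. With $R=\#\{i:Y_i^*<Y\}$, record $\hat G$ and
$$
D=\Delta^{-1}\mathbf 1(\ell_-\le R<\ell_+),\qquad Q=\mathbf 1(R<\ell_-)+w_0\Delta D-\alpha .
$$

Given integers $k,N\ge1$, the critical value is computed as follows.

**Step A.** Compute the fitted law $\hat F$ from the observed residuals. Simulate $B$ values of the statistic under $\hat F$, and order them as $Y^*_{(1)}<\dots<Y^*_{(B)}$.

**Step B.** Independently, run $N$ chains of $k-1$ trials each. In a chain, the first trial is under $\hat F$, and each later trial is under the law fitted in the preceding one. From the records $(D_i,Q_i)$ of a chain, compute
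$$
W=\sum_{i=1}^{k-1}(-1)^{i-1}\binom{k-1}{i}D_1\cdots D_{i-1}Q_i. \tag{3.2}
$$
Let $\bar W$ be the average over the chains, and put $\hat w=w_0-\bar W/\Delta$. For $k=1$, this gives $\hat w=w_0$.

**Step C.** Truncate $\hat w$ to $[0,1]$. With that probability take $\hat c=Y^*_{(\ell_+)}$, and otherwise take $\hat c=Y^*_{(\ell_-)}$.

## 4. Accuracy of the bootstrap

### 4.1. Refinements of every order

All probabilities below refer jointly to the data and the simulation.

**Theorem 4.1.** *For every $\delta\in(0,1]$ and $k\ge1$, there are integers $m$ and $r$, depending only on $\delta$ and $k$, with the following property. If (C.1) and (C.2) hold and $N\ge B^{k-1}\log^2n$, then*
$$
\big|\mathbf P(g(T_n)\le\hat c)-\alpha\big|\le C\Big(\frac{B^2q}{n}\Big)^{k/2} \tag{4.1}
$$
*and*
$$
\mathbf E\,\big|\Psi_F(\hat c)-\alpha\big|\le C\big(B^{-1/2}+\sqrt{q/n}\big). \tag{4.2}
$$
*The constant $C$ depends only on $\delta$, $k$ and $K$. In particular, it does not depend on the Borel function $g$.*

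Both conclusions are needed. A coin toss between $\hat c=\pm\infty$ has exact coverage and is useless. By (4.2), when $B\to\infty$ our critical value is asymptotically at the level one would use if $F$ were known. The randomization in Step C moves the level by $O(B^{-1/2})$, the same order as ordinary Monte Carlo noise.

For fixed $q$ and $B$, the bound (4.1) is the order $n^{-k/2}$ familiar from the iterated bootstrap for smooth statistics. The theorem retains this order for all statistics, with $n$ replaced by $n/q$. With the smallest permitted $N$, the procedure uses $O(B^k\log^2n)$ simulated samples.

**Remark 1.** The oracle law can be entirely wrong under these conditions. Take a one-way layout with $q$ groups of size $n_0\to\infty$ and centered exponential errors. The coordinates of $T_n$ are independent, and each is positive with probability
$$
\tfrac12-\frac{1+o(1)}{3\sqrt{2\pi n_0}}.
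$$
If $q/n_0=q^2/n\to\infty$, the number of positive coordinates separates the law of $T_n$ from the oracle law. Their total variation distance then tends to one.

**Remark 2.** The bound (4.1) does not come from an equally accurate estimate of the law of $T_n$. Normal errors with variances $1$ and $1+n^{-1/2}$ cannot be told apart consistently. Yet the two laws of $T_n$ are at total variation distance of order $\sqrt{q/n}$.

**Remark 3.** The values of $m$ and $r$ produced by the proof are very large, and we make no claim about finite sample performance. The statistic is not studentized. For positively homogeneous $g$, dividing $T_n$ by a scale estimate would only reparametrize the regions (1.3).

### 4.2. Inference without a condition on the signal

Theorem 4.1 is uniform in $\beta$. When the full design has low leverage, it therefore covers zero and small coefficients, and models chosen in any way.

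For a nonempty $E\subset\{1,\dots,q\}$ and $j\in E$, let $u_{E,j}'$ be the row of $(X_E'X_E)^{-1}X_E'$ indexed by $j$. Then $u_{E,j}'y$ estimates the submodel coefficient $u_{E,j}'X\beta$ of Berk et al. (2013).

**Corollary 4.2.** *Under the conditions of Theorem 4.1, let $\hat c$ be the critical value for*
$$
g(t)=\max_{E,j}\frac{|u_{E,j}'Xt|}{\sqrt n\,\|u_{E,j}\|}.
$$
*Then, uniformly in $\beta\in\mathbb R^q$,*
$$
\mathbf P\big(|u_{E,j}'(y-X\beta)|\le\hat c\,\|u_{E,j}\|\ \text{ for all }E\text{ and }j\in E\big)=\alpha+O\big((B^2q/n)^{k/2}\big).
$$

In particular, the intervals for the model selected by the ALASSO have joint coverage at least $\alpha-O((B^2q/n)^{k/2})$. This holds however $\lambda_n$ is chosen, including by cross validation.

### 4.3. A limit on the dimension

Beyond (C.1), even first order consistency can fail, and it can do so with $q/n\to0$.

**Theorem 4.3.** *Take a one-way layout with $q$ groups of size $n_0$, where $2\le n_0\le(\log n)/3$, so that $h=q/n=1/n_0$. For each $r$ there is a $K$ such that, for every such layout, there are $F_0,F_1\in\mathcal F(K,r)$ and a statistic with the following property. Let $\hat c$ be any function of the residuals and of independent randomization. Then, for at least one $F\in\{F_0,F_1\}$,*
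$$
\mathbf P_F\big(\min\{\Psi_F(\hat c),\,1-\Psi_F(\hat c)\}\le\eta_n\big)\ge\tfrac12,\qquad\text{where }\eta_n=16^{n_0}/q\to0 .
$$

## 5. Results for the $p>n$ case

Return to (1.1), with $p$ unrestricted. Let $I\neq\emptyset$ be the support of $\beta$, let $q=|I|$, and let $\hat I$ be the support of the ALASSO estimator. Let $\breve\beta$ be the least squares estimator on $\hat I$, extended by zeros.

Given a Borel $g$ on $\mathbb R^p$, apply Section 3 to the design $X_{\hat I}$, and put
$$
\mathcal R=\{b\in\mathbb R^p:\ b_j=0\text{ for }j\notin\hat I,\ \ g(\sqrt n(\breve\beta-b))\le\hat c\}.
$$
If $\hat I$ is empty or $X_{\hat I}$ is rank deficient, define $\mathcal R$ arbitrarily. The next condition is one simple way of making selection errors negligible.

**(C.3)** There are constants $0\le b_1<b_2\le1/2$ such that:

- (i) $\min_{j\in I}|\beta_j|\ge n^{-b_1}$;
- (ii) the columns of the design have norm at most $\sqrt n$, and $\lambda_{\min}(X_I'X_I)\ge1$;
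- (iii) with probability $1-O(n^{-k/2})$, both $\tilde\beta$ and the least squares estimator on $I$ are within $n^{-b_2}$ of $\beta$ in the maximum norm.

Part (iii) plays the role of condition (C.7) of Chatterjee and Lahiri (2013), but it does not ask for root-$n$ consistency.

**Theorem 5.1.** *Suppose that $X_I$ satisfies (C.1), that (C.2) holds, and that $m,r,N$ are as in Theorem 4.1.*

*(a) For any choice of tuning parameters,*
$$
|\mathbf P(\beta\in\mathcal R)-\alpha|\le C(B^2q/n)^{k/2}+\mathbf P(\hat I\ne I).
$$

*(b) If also (C.3) holds, $\gamma\ge6/(b_2-b_1)$ is fixed and $\lambda_n=n^{-\gamma(b_1+b_2)/2}$, then*
$$
\mathbf P(\beta\in\mathcal R)=\alpha+O\big((B^2q/n)^{k/2}\big),
$$
*uniformly in $g$.*

## 6. Proofs

### 6.1. Notation

Write $H=VV'$, where $V$ is $n\times q$ with orthonormal columns and rows $v_i'$. Then $\|v_i\|^2\le h$. Put $S=V'\varepsilon$. As $T_n$ is a linear function of $S$, every statistic is a Borel function of $S$.

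We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_s$ for the $L^s$ norm. Constants may depend on $\delta$, $k$, the class of error laws, and the orders of the moments and derivatives involved. They never depend on $n,X,g,\alpha,B,N$ or on the particular law in the class. The word "fixed" has the same meaning. We may assume that $n$ is large.

Let $J$ be the smallest even integer with $J\ge3(k+1)/\delta$. For even $d$, put $d^+=(d+1)J$.

For $j\ge2$ we have $|a_{ij}|\le1$ and $a_{ij}\ge(1-h)^j-h$. So, by (3.1), the map $\mu=(\mu_2,\dots,\mu_d)$ is a bijection of $\mathbb R^{d-1}$. Both $\mu$ and $\mu^{-1}$ are polynomial maps with bounded degrees and coefficients.

A Borel function $\Phi(z,\theta)$ on $\mathbb R^q\times\mathbb R^{d-1}$ is called *regular, of size $a$ and scale $L\ge1$*, if it vanishes for $\theta$ outside a fixed bounded set, is infinitely differentiable in $\theta$, and satisfies
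$$
|\partial_\theta^\nu\Phi|\le C_\nu\,a\,L^{|\nu|}\qquad\text{for every multi-index }\nu .
$$
No smoothness in $z$ is required. We use the same term for functions of $\theta$ alone.

Three standard inequalities are needed. First, for martingale differences $d_l$ and $s\ge2$, the inequalities of Burkholder (1973) and Minkowski give
$$
\Big\|\sum_l d_l\Big\|_s^2\le C_s\sum_l\|d_l\|_s^2. \tag{6.1}
$$
Second, let $\Gamma$ be a sum of independent positive semidefinite $q\times q$ matrices of norm at most $h$, and let $\lambda=\lambda_{\min}(\mathbf E\Gamma)$. By Tropp (2012, Theorem 1.1),
$$
\mathbf P(\lambda_{\min}(\Gamma)\le\lambda/2)\le q\,e^{-\lambda/(8h)}. \tag{6.2}
$$
Third, let $|\varphi|\le1$ be Borel and let $Z$ be standard normal in any dimension. Then $\chi(a)=\mathbf E\varphi(a+\tau Z)$ is smooth, and its directional derivatives satisfy
$$
|\partial_{u_1}\cdots\partial_{u_j}\chi|\le(\sqrt j/\tau)^j\prod_i\|u_i\|. \tag{6.3}
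$$
To see this, write $\tau Z$ as a sum of $j$ i.i.d. normal vectors and place one derivative on each density.

### 6.2. Auxiliary results

**Lemma 6.1.** *For integers $j\ge0$ and $s\ge2$ there is an $r=r(j,s)$ such that the following holds. If the $\varepsilon_i$ are i.i.d. with mean zero and $\mathbf E|\varepsilon_1|^r\le K$, then for all $c\in\mathbb R^n$,*
$$
\Big\|\sum_i c_i(e_i^j-\mathbf Ee_i^j)\Big\|_s\le C\|c\|.
$$
*Consequently, if $r$ is large in terms of $d$ and $s$, then $\|\hat\theta_d-\theta_d(G)\|_s\le Cn^{-1/2}$ under every $G\in\mathcal F(K,r)$.*

**Proof.** Since $\sum_lM_{il}^2\le1$, inequality (6.1) gives $\|e_i\|_r\le C$. We use induction on $j$, the case $j=0$ being trivial.

Let $\Sigma=\sum_ic_ie_i^j$, and let $\Sigma_l$ be its value when $\varepsilon_l$ is replaced by zero. The $l$th Doob martingale difference of $\Sigma$ has $L^s$ norm at most $2\|\Sigma-\Sigma_l\|_s$. Also,
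$$
\Sigma_l-\Sigma=\sum_{t=1}^j\binom jt(-\varepsilon_l)^t\sum_ic_iM_{il}^te_i^{j-t}.
$$
For $t=1$, apply Hölder's inequality and the induction hypothesis with exponent $2s$. For $t\ge2$, apply the inequalities of Hölder and Minkowski. This yields
$$
\|\Sigma-\Sigma_l\|_s\le C\Big|\sum_iM_{il}c_i\mathbf Ee_i^{j-1}\Big|+C\Big(\sum_ic_i^2M_{il}^2\Big)^{1/2}+C\sum_i|c_i|M_{il}^2 .
$$
The matrix $M$ is a contraction, and the row and column sums of $(M_{il}^2)$ are at most one. Hence the squares of each of the three terms sum over $l$ to at most $C\|c\|^2$. Now apply (6.1).

Taking $c_i=1/n$ bounds $\hat\mu-\mu(\theta_d(G))$. The last assertion follows because $\mu^{-1}$ is a polynomial map with bounded coefficients. ∎

**Lemma 6.2.** *Let $\theta_0\in\mathcal O_d$. There are an open ball $U\ni\theta_0$, a number $\tau>0$, and random variables $\xi(\theta)$, $\theta\in U$, on a finite probability space, with the following properties. The map $\theta\mapsto\xi(\theta)$ is bounded and has bounded derivatives of every order. For an independent $Z\sim N(0,1)$, the variable $\xi(\theta)+\tau Z$ has mean zero and cumulants $\theta$.*

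**Proof.** Choose $\tau>0$ with $\theta_0^{(\tau)}\in\mathcal O_d$. A positive definite Hankel matrix can be enlarged by one row and column, and kept positive definite, by taking the new even moment large. So (GQ) gives a mean zero law with cumulants $\theta_0^{(\tau)}$ that has $d$ distinct atoms $z_i$ with weights $p_i>0$.

Keep the weights fixed and move the atoms. The map $(z_i)\mapsto(\sum_ip_iz_i^j)_{j=1}^d$ has Jacobian $(jp_iz_i^{j-1})$, a rescaled Vandermonde matrix, which is nonsingular. By the inverse function theorem, there are smooth atoms $z_i(\theta)$, for $\theta$ near $\theta_0$, that give mean zero and cumulants $\theta^{(\tau)}$. Put $\xi(\theta)=z_\iota(\theta)$, where $\mathbf P(\iota=i)=p_i$, and take $U$ small enough. ∎

The next lemma reduces the unknown error law to finitely many cumulants.

**Lemma 6.3.** *Let (C.1) hold and let $G,G'\in\mathcal F(K,r)$.*

*(a) If $r\ge J$ and the first $J$ moments of $G$ and $G'$ agree, then the two laws of $S$ are within $Cn^{-k}$ in total variation.*

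*(b) Let $\Phi$ be regular on $\mathbb R^q\times\mathbb R^{d-1}$, of size $1$ and scale at most $\sqrt n$. If $r\ge2d^+$ and the first $d^+$ moments agree, then*
$$
|\mathbf E_G\Phi(S,\hat\theta_d)-\mathbf E_{G'}\Phi(S,\hat\theta_d)|\le Cn^{-k}.
$$

**Proof.** We begin with (b). Write $\Phi(S,\hat\theta_d)=\tilde\Phi(S,\hat\mu(e))$, where $\tilde\Phi(z,\cdot)=\Phi(z,\mu^{-1}(\cdot))$. The derivatives of $\tilde\Phi$ of order $j$ in its second argument are bounded by $C_jn^{j/2}$.

Replace the errors one at a time. Fix $i$. Let $\varepsilon^0$ have $i$th coordinate zero, and let its other coordinates be independent, each with law $G$ or $G'$. Let $\psi(x)$ be the expectation of $\tilde\Phi$ at the error vector $\varepsilon^0+x\mathbf 1_i$, where $\mathbf 1_i$ is the $i$th unit vector. It suffices to find a polynomial $P$ of degree at most $d^+$ with
$$
|\psi(x)-P(x)|\le Cn^{-k-1}(1+|x|)^{d^+}. \tag{6.4}
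$$
Indeed, $P$ has the same integral under $G$ and $G'$, so each of the $n$ replacements then costs $O(n^{-k-1})$.

*Step 1: a normal component.* Put $\tau_n=1/\log n$ and $\pi_n=\tau_n/K$. Let $\mathcal N_G$ be the normal law with variance $\tau_n^2$, centered at the midpoint of the interval $I_G$ on which $G$ dominates $K^{-1}$ times Lebesgue measure. Then $G\ge\pi_n\mathcal N_G|_{I_G}$. Let $G_0$ be the difference, normalized to have mass one.

The law $\pi_n\mathcal N_G+(1-\pi_n)G_0$ is within $Ce^{-c\log^2n}$ of $G$ in total variation. Its $r$th moment is bounded and its mean is $O(e^{-c\log^2n})$. Make this modification, or the analogous one for $G'$, in every coordinate $l\ne i$. This changes $\psi$ uniformly by less than any power of $1/n$. The coordinates of $e^0=M\varepsilon^0$ still have bounded $r$th moments.

Let $A$ be the random set of coordinates drawn from the normal components, and put $\Gamma=\sum_{l\in A}v_lv_l'$. Then $\mathbf E\Gamma=\pi_n(I_q-v_iv_i')$. By (6.2) and (C.1), the event $\Omega=\{\lambda_{\min}(\Gamma)\ge\pi_n/4\}$ fails with probability less than any power of $1/n$. So we may restrict the expectation defining $\psi$ to $\Omega$.

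*Step 2: absorbing the change in $S$.* On $\Omega$, put $w_l=v_l'\Gamma^{-1}v_i$ for $l\in A$ and $w_l=0$ otherwise. Then
$$
V'w=v_i,\qquad \|w\|^2\le4h/\pi_n,\qquad \omega:=\|w\|/\tau_n\le n^{-\delta/3}.
$$
The vector $u=\mathbf 1_i-w$ satisfies $V'u=0$ and $Mu=u$.

Write $\varepsilon^0+x\mathbf 1_i=(\varepsilon^0+xw)+xu$. Given $A$, the shift $xw$ acts only on normal coordinates, so it can be replaced by a likelihood ratio. Up to the negligible errors of Step 1,
$$
\psi(x)=\mathbf E\Big[\mathbf 1_\Omega\,\tilde\Phi\big(V'\varepsilon^0,\hat\mu(e^0+xu)\big)\,\Lambda_x\Big],\qquad\Lambda_x=e^{x\omega\zeta-x^2\omega^2/2}, \tag{6.5}
$$
where $\zeta$ is standard normal given $A$. The first argument of $\tilde\Phi$ no longer depends on $x$.

*Step 3: Taylor expansion.* Let $P_1(x)$ be the Taylor polynomial of $\Lambda_x$ of degree $J-1$ at $x=0$. The $J$th derivative of $\Lambda_x$ is $\omega^J\mathrm{He}_J(\zeta-x\omega)\Lambda_x$, where $\mathrm{He}_J$ is the Hermite polynomial. Given $A$, its $L^1$ norm is a constant multiple of $\omega^J$ for every $x$. Hence
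$$
\|\mathbf 1_\Omega(\Lambda_x-P_1(x))\|_1\le C|x|^Jn^{-\delta J/3},\qquad\|\mathbf 1_\Omega P_1(x)\|_2\le C(1+|x|)^J. \tag{6.6}
$$

Next, $\hat\mu_j(e^0+xu)-\hat\mu_j(e^0)$ is a polynomial in $x$ of degree at most $d$. For $1\le t\le j$, its coefficient of $x^t$ is $\binom jt n^{-1}\sum_lu_l^t(e_l^0)^{j-t}$. Since $u_i=1$ and $\|w\|\le1$,
$$
\Big|\sum_lu_l^t(e^0_l)^{j-t}\Big|\le|e_i^0|^{j-t}+\|w\|\Big(\sum_l|e_l^0|^{2(j-t)}\Big)^{1/2}.
$$
It follows that, on $\Omega$,
$$
\sqrt n\,\|\hat\mu(e^0+xu)-\hat\mu(e^0)\|\le(1+|x|)^d\,\Xi,\qquad\text{where }\|\Xi\|_{2J}\le Cn^{-\delta/3}.
$$
Expand $\tilde\Phi$ in its second argument about $\hat\mu(e^0)$, to order $J-1$. This gives a random polynomial $P_2(x)$ of degree at most $d(J-1)$, with remainder at most $C(1+|x|)^{dJ}\Xi^J$.

Finally, write
$$
\tilde\Phi\Lambda_x-P_2P_1=\tilde\Phi\,(\Lambda_x-P_1)+(\tilde\Phi-P_2)P_1 .
$$
Use (6.6), the Cauchy–Schwarz inequality and $\delta J/3\ge k+1$. This proves (6.4) with $P=\mathbf E[\mathbf 1_\Omega P_1P_2]$.

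For (a), let $\tilde\Phi$ be an indicator function of $z$ alone. Then only the first bound in (6.6) is needed. The polynomial has degree less than $J$, and (6.4) holds with $J$ in place of $d^+$. ∎

Part (b) of the following lemma supplies the gain at each level of calibration.

**Lemma 6.4.** *Let (C.1) hold and write $\mathcal G=\mathcal F(K,r)$.*

*(a) Let $r\ge J$, and let $\varphi(z,z_1,\dots,z_B)$ be Borel with $|\varphi|\le a$. Put*
$$
\bar\varphi(z,G)=\mathbf E\varphi(z,S_1,\dots,S_B),
$$
*where the $S_i$ are independent copies of $S$ under $G$. There is a regular $\Phi$, of size $a$ and scale $\sqrt{Bq}$, such that*
$$
\bar\varphi(z,G)=\Phi(z,\theta_J(G))+O(aBn^{-k}),\qquad z\in\mathbb R^q,\ G\in\mathcal G.
$$

*(b) Let $r\ge2d^+$. Let $\Phi$ be regular on $\mathbb R^q\times\mathbb R^{d-1}$, of size $a$ and scale $L$, where $\sqrt q\le L\le\sqrt n$. There is a regular $f$ on $\mathbb R^{d^+-1}$, of size $aL/\sqrt n$ and scale $L$, such that*
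$$
\mathbf E_G\big[\Phi(S,\hat\theta_d)-\Phi(S,\theta_d(G))\big]=f(\theta_{d^+}(G))+O(an^{-k}),\qquad G\in\mathcal G.
$$

**Proof.** We may take $a=1$. Work with cumulants up to order $J$ in (a), and up to order $d^+$ in (b).

By (2.1), finitely many balls $U$ from Lemma 6.2 cover the closure of the set of cumulant vectors of $\mathcal G$. Choose a smooth partition of unity on that closure, subordinate to these balls. It does not depend on $n$. It is enough to construct on each ball a function with the stated derivative bounds and approximation property, and then to combine these functions by the partition of unity.

Fix a ball $U$. Let $\varepsilon(\theta)=\xi(\theta)+\tau Z$ now denote an $n$-vector of independent copies of the variables in Lemma 6.2. Their laws lie in a common class $\mathcal F(K'',r)$, and their moments of all orders are bounded. By Lemma 6.3, a law $G\in\mathcal G$ with cumulant vector $\theta\in U$ can be replaced by the law of $\varepsilon_1(\theta)$. The cost is $O(Bn^{-k})$ in (a) and $O(n^{-k})$ in (b).

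Put $z(\theta)=V'\xi(\theta)$. As $\mathbf E\xi(\theta)=0$ identically, every $\partial^\nu\xi(\theta)$ has bounded i.i.d. coordinates of mean zero. Applying (6.1) to each coordinate of $V'\partial^\nu\xi(\theta)$ gives
$$
\big\|\,\|\partial^\nu z(\theta)\|\,\big\|_s\le C\sqrt q\qquad\text{for all }\nu,s. \tag{6.7}
$$

(a) The vector $(S_1,\dots,S_B)$ is a stack of $B$ copies of $z(\theta)$, plus $\tau$ times an independent standard normal vector in $\mathbb R^{Bq}$. Integrate out the normal vector first, and apply (6.3). By (6.7), each derivative of the stack has norm at most $C\sqrt{Bq}$ in every $L^s$. The chain rule and Hölder's inequality give the bound $C_\nu(Bq)^{|\nu|/2}$.

(b) We have
$$
S=z(\theta)+\tau V'Z,\qquad e=M\xi(\theta)+\tau MZ .
$$
The key fact is that $V'Z$ is independent of $(\xi,MZ)$, and hence of the pair $(z(\theta),\hat\theta_d)$. We can therefore integrate it out. Put $\chi(z,t)=\mathbf E\Phi(z+\tau V'Z,t)$. By (6.3), a mixed derivative of $\chi$, taken along unit directions in $z$ and $j$ times in $t$, is bounded by $CL^j$.

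Let $\bar\theta$ consist of the first $d-1$ coordinates of $\theta$. Let $\eta(\theta)=\hat\theta_d-\bar\theta$, computed from $\varepsilon(\theta)$. We claim that
$$
\|\partial^\nu\eta(\theta)\|_s\le Cn^{-1/2}\qquad\text{for all }\nu,s. \tag{6.8}
$$
The derivative $\partial^\nu\hat\mu_j$ is a finite sum of averages of the form $n^{-1}\sum_i\prod_{t=1}^j(M\partial^{\nu_t}\varepsilon)_i$. By polarization, each product is a linear combination of $j$th powers of $(M\sum_t\pm\partial^{\nu_t}\varepsilon)_i$. The vectors $\sum_t\pm\partial^{\nu_t}\varepsilon$ have i.i.d. mean zero coordinates, so Lemma 6.1 applies to them.

Since $\mathbf E\hat\mu=\mu(\bar\theta)$ identically in $\theta$, every derivative of $\hat\mu-\mu(\bar\theta)$ is therefore $O(n^{-1/2})$ in every $L^s$. Moreover, $\eta$ is a polynomial in $\bar\theta$ and $\hat\mu-\mu(\bar\theta)$ with bounded coefficients, and it vanishes when the second argument does. This proves (6.8).

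The expectation in (b), taken under the law of $\varepsilon(\theta)$, equals
$$
f_U(\theta)=\int_0^1\mathbf E\Big\langle\nabla_t\chi\big(z(\theta),\bar\theta+x\eta(\theta)\big),\ \eta(\theta)\Big\rangle\,dx .
$$
Apply $\partial^\nu$ under the integral. Each resulting term has a factor $L$ from $\nabla_t$, and a factor that is $\eta$ or one of its derivatives. The chain rule contributes at most $|\nu|$ further factors. Each is either a derivative of $z(\theta)$, or $L$ times a derivative of $\bar\theta+x\eta(\theta)$. By (6.7), (6.8) and $\sqrt q\le L$, these are $O(L)$ in every $L^s$. Hölder's inequality gives $|\partial^\nu f_U|\le C_\nu(L/\sqrt n)L^{|\nu|}$. ∎

### 6.3. Proofs of the main results

**Proof of Theorem 4.1.** Put $d_0=J$ and $d_{j+1}=d_j^+$, and take $m=d_k$. Take $r\ge2m$ so large that the last assertion of Lemma 6.1 holds with $d=m$ and $s=2k$.

Write $\mathcal F=\mathcal F(K,r)$. By (2.1), there is $c_0>0$ such that the closed $kc_0$-neighborhood $\Theta$ of $\theta_m(\mathcal F)$ is a compact subset of $\mathcal O_m$. Choose $K'$ so that $\mathcal G=\mathcal F(K',r)$ contains $\mathcal F$ and all $G_\theta$ with $\theta\in\Theta$. Define
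$$
\mathcal G_j=\{G\in\mathcal G:\ \operatorname{dist}(\theta_m(G),\theta_m(\mathcal F))\le(k-j)c_0\},\qquad0\le j\le k.
$$
These classes decrease with $j$, and $\mathcal F\subset\mathcal G_k$. By Lemma 6.1 and Markov's inequality,
$$
\mathbf P_G\big(\hat G\in\mathcal G_{j-1}\text{ and }\theta_m(\hat G)=\hat\theta_m\big)\ge1-Cn^{-k},\qquad G\in\mathcal G_j,\ j\ge1. \tag{6.9}
$$

Put $\rho=B\sqrt{q/n}$ and $L=\sqrt{Bq}$. In proving (4.1) we may assume that $\rho$ is below a small constant, since the bound is otherwise trivial. Then $B\le\sqrt n$ and $\sqrt q\le L\le\sqrt n$.

*Step 1: an exact identity.* For a bounded function $f$ of the error law, define
$$
(\mathcal Tf)(G)=\mathbf E_G[D\,f(\hat G)],
$$
where the expectation is over a trial under $G$. Put
$$
\mathcal E_1(G)=\mathbf E_GQ,\qquad\mathcal E_{j+1}=\mathcal E_j-\mathcal T\mathcal E_j .
$$
Since $|Q|\le1$ and $0\le D\le\sqrt B$, we have $|\mathcal E_j|\le(1+\sqrt B)^{j-1}$ for every law.

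By the Markov property of a chain, the conditional mean of $D_1\cdots D_{i-1}Q_i$ given the data is $\mathcal T^{i-1}\mathcal E_1(\hat F)$. Also,
$$
\sum_{i=1}^{k-1}(-1)^{i-1}\binom{k-1}ix^{i-1}=\sum_{j=1}^{k-1}(1-x)^{j-1}.
$$
Hence
$$
\mathbf E[\bar W\mid\text{data}]=\sum_{j=1}^{k-1}\mathcal E_j(\hat F). \tag{6.10}
$$

The data and Step A together form a trial under $F$. Denote its rank and records by $R,D,Q$. Given the data, they are independent of $\bar W$. Since $Y\le Y^*_{(\ell)}$ exactly when $R<\ell$, the coverage probability is
$$
\mathbf E\big[\mathbf 1(R<\ell_-)+\tilde w\,\Delta D\big],
$$
where $\tilde w$ is $\hat w$ truncated to $[0,1]$. With $\hat w$ in place of $\tilde w$, this expression equals
$$
\alpha+\mathbf E[Q-D\bar W]=\alpha+\mathcal E_1(F)-\sum_{j=1}^{k-1}\mathcal T\mathcal E_j(F)=\alpha+\mathcal E_k(F).
$$
As $0\le\Delta D\le1$, we conclude that
$$
|\mathbf P(Y\le\hat c)-\alpha|\le|\mathcal E_k(F)|+\mathbf E|\hat w-\tilde w|. \tag{6.11}
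$$

*Step 2: the size of $\mathcal E_j$.* We show that for $1\le j\le k$ there is a regular $f_j$, of size $B^{-1/2}\rho^j$ and scale $L$, such that
$$
\mathcal E_j(G)=f_j(\theta_{d_j}(G))+O\big(B^{(j+1)/2}n^{-k}\big),\qquad G\in\mathcal G_j. \tag{6.12}
$$

After averaging over the tie-breaking variables, $Q$ and $D$ become Borel functions $\varphi_Q$ and $\varphi_D$ of $S$ and its $B$ resampled versions. They are bounded by $1$ and $\sqrt B$. Let $\Phi_Q$ and $\Phi_D$ be the corresponding functions from Lemma 6.4(a), for the class $\mathcal G$.

If the resamples were drawn from $G$ itself, then $R$ would be uniform on $\{0,\dots,B\}$ by exchangeability. By the definitions of $\Delta$ and $w_0$, this means that
$$
\mathbf E_G\bar\varphi_Q(S,G)=0,\qquad\mathbf E_G\bar\varphi_D(S,G)=1. \tag{6.13}
$$
For $G\in\mathcal G_1$, relations (6.13) and (6.9) give
$$
\begin{aligned}
\mathcal E_1(G)&=\mathbf E_G\big[\bar\varphi_Q(S,\hat G)-\bar\varphi_Q(S,G)\big]\\
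&=\mathbf E_G\big[\Phi_Q(S,\hat\theta_J)-\Phi_Q(S,\theta_J(G))\big]+O(Bn^{-k}).
\end{aligned}
$$
Since $L/\sqrt n=B^{-1/2}\rho$, Lemma 6.4(b) proves (6.12) for $j=1$.

Suppose (6.12) holds for some $j<k$, and let $G\in\mathcal G_{j+1}$. Put $\Phi(z,\theta)=\Phi_D(z,\theta)f_j(\theta)$ on $\mathbb R^q\times\mathbb R^{d_j-1}$, where $\Phi_D$ uses only the first $J-1$ coordinates of $\theta$. This function is regular, of size $\rho^j$ and scale $L$. By (6.13), (6.9) and the induction hypothesis,
$$
\begin{aligned}
-\mathcal E_{j+1}(G)&=\mathbf E_G\big[\bar\varphi_D(S,\hat G)\mathcal E_j(\hat G)-\bar\varphi_D(S,G)\mathcal E_j(G)\big]\\
&=\mathbf E_G\big[\Phi(S,\hat\theta_{d_j})-\Phi(S,\theta_{d_j}(G))\big]+O\big(B^{(j+2)/2}n^{-k}\big).
\end{aligned}
$$
The error term has three sources:

- replacing $\mathcal E_j$ by $f_j$ costs $O(\sqrt B\cdot B^{(j+1)/2}n^{-k})$;
- replacing $\bar\varphi_D$ by $\Phi_D$ then costs $O(B^{3/2}n^{-k})$;
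- the exceptional event in (6.9) costs $O(B^{j/2}n^{-k})$.

Lemma 6.4(b) now yields $f_{j+1}$, of size $\rho^jL/\sqrt n=B^{-1/2}\rho^{j+1}$. This completes the induction.

Since $B\le\sqrt n$ and $q\ge1$, the remainder in (6.12) is also $O(B^{-1/2}\rho^j)$. Therefore
$$
|\mathcal E_j(G)|\le CB^{-1/2}\rho^j,\qquad G\in\mathcal G_j,\ 1\le j\le k. \tag{6.14}
$$

*Step 3: the truncation.* By (6.9), we have $\hat F\in\mathcal G_{k-1}$ with probability at least $1-Cn^{-k}$. On that event, (6.10) and (6.14) show that the conditional mean of $\bar W/\Delta$ is at most $C\rho\le1/8$ in absolute value.

From (3.2), $|W|/\Delta\le(1+\sqrt B)^{k-1}$. By Hoeffding's inequality and $N\ge B^{k-1}\log^2n$, the average $\bar W/\Delta$ is within $1/8$ of its conditional mean, except with probability $2e^{-c\log^2n}$. Since $w_0\in[\frac12,\frac34]$, it follows that $\hat w\in[0,1]$ except with probability $Cn^{-k}$. Thus
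$$
\mathbf E|\hat w-\tilde w|\le CB^{(k-1)/2}n^{-k}\le C\rho^k .
$$
Together with (6.11) and (6.14), this proves (4.1).

*Step 4: proof of (4.2).* This step needs no restriction on $\rho$. Apply Lemma 6.4(a) to functions of a single copy of $S$ that are bounded by one. On the event in (6.9), we obtain
$$
\sup_c|\Psi_{\hat F}(c)-\Psi_F(c)|\le C\sqrt q\,\|\hat\theta_J-\theta_J(F)\|+Cn^{-k}.
$$
By Lemma 6.1, the left side therefore has expectation $O(\sqrt{q/n})$.

Given the data, $\Psi_{\hat F}(Y^*_{(\ell_\pm)})$ are order statistics of $B$ uniform variables. Their means are $\alpha+O(B^{-1/2})$ and their variances are at most $1/B$. Since $\hat c$ is one of $Y^*_{(\ell_\pm)}$, the bound (4.2) follows. ∎

**Proof of Corollary 4.2.** Each $u_{E,j}$ lies in the column space of $X$, so $u_{E,j}'(y-X\beta)=u_{E,j}'XT_n/\sqrt n$. The event in the corollary is thus $\{g(T_n)\le\hat c\}$. The function $g$ is a norm and the fitted law has a density, so ties have probability zero. Apply (4.1). ∎

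**Proof of Theorem 4.3.** We use the classical fact that gaps in a characteristic function can prevent a law from being determined by differences; see Kagan, Linnik and Rao (1973).

Take a nonzero, smooth, even, nonnegative function supported in $[-\frac12,\frac12]$. Square its Fourier transform and normalize. This gives an even, rapidly decreasing density $f$ with $f(0)>0$, whose characteristic function $\phi$ is supported in $[-1,1]$. Put $\omega=2n_0$ and
$$
f_\vartheta(x)=f(x)\big(1+\tfrac12\cos(\omega x+\vartheta)\big).
$$
Its Fourier transform is
$$
\phi_\vartheta(t)=\phi(t)+\tfrac14e^{i\vartheta}\phi(t+\omega)+\tfrac14e^{-i\vartheta}\phi(t-\omega),
$$
and the three terms have disjoint supports. So $f_\vartheta$ is a density of mean zero. It lies between $f/2$ and $3f/2$, and hence belongs to $\mathcal F(K,r)$ for some $K=K(r)$. Let $F_0$ and $F_1$ correspond to $\vartheta=0$ and $\vartheta=\pi/n_0$.

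The law of the residuals in one group is determined by the products $\prod_{l=1}^{n_0}\phi_\vartheta(t_l)$ with $\sum_lt_l=0$. Such a product vanishes unless each $t_l$ is within distance $1$ of $\sigma_l\omega$ for some $\sigma_l\in\{-1,0,1\}$. In that case $|\omega\sum_l\sigma_l|\le n_0<\omega$. Hence $\sum_l\sigma_l=0$ and the phases cancel. So the residuals, and therefore $\hat c$, have the same law under $F_0$ and $F_1$.

The sum of the errors in group $j$ is $n_0T_{n,j}/\sqrt n$. Take
$$
g(T_n)=q^{-1}\sum_{j=1}^q\cos\big(\omega n_0T_{n,j}/\sqrt n\big).
$$
Its mean is $\operatorname{Re}\phi_\vartheta(\omega)^{n_0}$, which equals $4^{-n_0}$ under $F_0$ and $-4^{-n_0}$ under $F_1$. Its variance is at most $1/q$.

By Chebyshev's inequality, $\Psi_{F_0}(\hat c)\le\eta_n$ on $\{\hat c\le0\}$, and $\Psi_{F_1}(\hat c)\ge1-\eta_n$ on $\{\hat c>0\}$. One of these two events has probability at least $1/2$. Finally, $16^{n_0}\le n^{0.93}$ and $q\ge3n/\log n$, so $\eta_n\to0$. ∎

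**Proof of Theorem 5.1.** (a) Run the procedure also with $I$ in place of $\hat I$, using the same random numbers. The two coverage events coincide on $\{\hat I=I\}$. Theorem 4.1 applies to the second one.

(b) It suffices to show that $\mathbf P(\hat I\ne I)=O(n^{-k/2})$. Work on the event in (C.3)(iii), intersected with $\{\|\varepsilon\|\le n\}$. The latter event fails with probability at most $Kn^{-r/2}$, and $r\ge k$.

For large $n$, the penalty levels $\lambda_n|\tilde\beta_j|^{-\gamma}$ are at most $2^\gamma n^{-3}$ for $j\in I$, and at least $n^3$ for $j\notin I$. For $j\in I$, put $s_j=\lambda_n|\tilde\beta_j|^{-\gamma}\operatorname{sgn}\beta_j$, so that $\|s\|\le2^\gamma n^{-5/2}$. Define
$$
u_I=(X_I'X_I)^{-1}(X_I'y-s/2),\qquad u_{I^c}=0 .
$$
Then $\|u-\beta\|_\infty\le n^{-b_2}+\|s\|<n^{-b_1}$. Hence $u$ has the signs of $\beta$, and it satisfies the optimality conditions for (1.2) on $I$.

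Its residual vector has norm at most $\|\varepsilon\|+\|s\|\le n+1$. For $j\notin I$, the $j$th partial derivative of the sum of squares is therefore at most $2\sqrt n(n+1)<n^3$ in absolute value. So the optimality conditions hold strictly off $I$. As $X_I$ has full column rank, $u$ is the unique minimizer, and $\hat I=I$. ∎
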